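# Zero-Waste Choice among Gaussian Mechanisms without a Common Mechanism: The Optimal Decision Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst has $k$ candidate mechanisms, each needing the whole privacy budget, and a rule that says which one suits the data. Evaluating the rule privately normally takes budget away from the chosen mechanism. Xiao, Wang, Zhang and Kifer avoid this loss for linear Gaussian candidates, provided the decision uses only information that the candidates share. We show that shared information is unnecessary once the data are far enough from the rule's decision boundary, and we determine how far that is.

Take any $k$ Gaussian mechanisms with outputs in $\mathbb R^r$, linear or not, each satisfying $\rho$-zCDP, and any rule fixed in advance. We construct a mechanism with the same Gaussian differential privacy guarantee, and hence the same $\rho$ and the same $(\epsilon,\delta)$ curve. Its output is within total variation distance $\beta$ of the rule's choice, run at full budget, whenever altering that choice takes at least
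$$1+O\!\left(\frac{(r\ell)^{1/4}+\ell^{1/2}}{\sqrt\rho}\right)$$
record changes, where $\ell=\ln(k/\beta)$. For $\beta\le10^{-3}$ this margin is worst-case optimal up to a constant factor, simultaneously in $r$, $k$, $\beta$ and $\rho$. If only one point of the $(\epsilon,\delta)$ curve must be kept, a margin independent of $r$ and $k$ suffices. We also give an upper bound for Laplace and $K$-norm candidates under pure differential privacy.

## 1 Introduction

An agency wants to publish detailed tables for the largest demographic group in a region. Each group has its own Gaussian mechanism, calibrated to the full privacy budget $\rho$. Which group is largest is confidential. An oracle who knew the answer would name the group and run its mechanism. The agency would ordinarily pay to identify the group and then publish noisier tables with the remaining budget.

Xiao, Wang, Zhang and Kifer [21] asked whether such a choice can be made without losing any budget. They factor linear Gaussian candidates into a *common mechanism*, which can be simulated from every candidate, and *residual mechanisms*. The analyst decides after seeing the common part and then runs one residual. This works well when the common part is informative. In the agency's problem the candidates query disjoint groups, so the common part is empty.

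This paper takes up the question for arbitrary Gaussian candidates and arbitrary rules. No private mechanism can copy the oracle on datasets where one record changes the decision. The quantity of interest is therefore the *margin*: how many record changes must separate a dataset from a different decision before the oracle can be copied at no additional privacy cost?

It is not obvious that any margin is enough. Far from the boundary the decision is nearly constant, but the candidate already exhausts the budget. The mechanism must pass from this regime to one in which the decision changes, and the passage itself depends on the data. We show how to pay for the passage with a perturbation that fades quickly as the margin grows.

Our contributions are as follows, with $\ell=\ln(k/\beta)$.

- **A construction for every rule** (Theorem 3.2). For any $k$ Gaussian candidates of dimension at most $r$, the oracle can be matched within total variation distance $\beta$ at margin $1+O(((r\ell)^{1/4}+\ell^{1/2})/\sqrt\rho)$. The entire worst-case privacy curve is preserved. Closer to the boundary, the mechanism can fall back on any workflow that uses a fixed fraction less than one of the budget.
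- **A matching lower bound** (Theorem 3.3). For $\beta\le10^{-3}$, every $\rho$-zCDP mechanism needs this margin, up to a constant factor, to publish the one-way marginals of the largest group on datasets of unrestricted size.
- **Other privacy definitions** (Section 6). A single $(\epsilon,\delta)$ guarantee can be preserved at a dimension-free margin for black-box candidates satisfying Gaussian differential privacy. Pure $\epsilon$-differential privacy can be preserved for $K$-norm candidates at margin $1+O((\sqrt{r\ell}+\ell)/\epsilon)$.

Section 2 gives background, Section 3 states the problem and the main theorems, and Section 4 discusses related work. Section 5 describes the construction, Section 6 treats the other privacy definitions, and Section 7 concludes. All proofs are in the appendices.

## 2 Notation and Background

A dataset is a vector $\mathbf x\in\mathbb N^d$ of record counts. Two datasets are **neighbors** if $\|\mathbf x-\mathbf x'\|_1=1$.

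We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $\bar\Phi=1-\Phi$. The standard normal density on $\mathbb R^r$ is $\phi_r$. We write $t_+=\max(t,0)$, and TV denotes total variation distance.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal M_1,\dots,\mathcal M_k$ | Candidate mechanisms, $k\ge2$ |
| $r$ | Bound on their output dimension |
| $\mu$, $\rho=\mu^2/2$ | Privacy parameters |
| $\pi(\mathbf x)$, $m(\mathbf x)$ | Decision rule and its margin |
| $\beta$, $\ell=\ln(k/\beta)$ | Error tolerance and its logarithmic scale |
| $J(c)$ | $\mathbb E(Z-c)_+=\phi(c)-c\bar\Phi(c)$ |

### 2.1 Differential Privacy

**Definition 2.1.** A mechanism $\mathcal M$ satisfies the following notions if the stated inequality holds for its output distributions $P,P'$ on every ordered pair of neighbors.

- **$(\epsilon,\delta)$-DP:** $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$.
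- **$\rho$-zCDP** [6]: the Rényi divergence obeys $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$.
- **$\mu$-GDP** [10]: $P(A)\le\Phi(\Phi^{-1}(P'(A))+\mu)$ for all events $A$.

We use two published facts.

**Lemma 2.2** ([10], via Blackwell's theorem). *If $\mathcal M$ is $\mu$-GDP, then for each pair of neighbors a single randomized map sends $N(0,1)$ to $P$ and $N(\mu,1)$ to $P'$. In particular, $\mathcal M$ is $\mu^2/2$-zCDP. For every real $\epsilon$ and every event $A$,*
$$P(A)-e^\epsilon P'(A)\le\delta_\mu(\epsilon):=\mathbb E\big(1-e^{\epsilon-\mu Z-\mu^2/2}\big)_+.$$

**Lemma 2.3** ([6]). *If $\mathcal M$ is $\rho$-zCDP and $\|\mathbf x-\mathbf x'\|_1=j$, then $D_\alpha(\mathcal M(\mathbf x')\|\mathcal M(\mathbf x))\le\alpha\rho j^2$.*

### 2.2 Gaussian Mechanisms

A **Gaussian candidate** has the form
$$\mathcal M_i(\mathbf x)=f_i(\mathbf x)+N(\mathbf 0,\mathbf I_r),\qquad \|f_i(\mathbf x)-f_i(\mathbf x')\|_2\le\mu\ \text{ for all neighbors}.$$
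It is $\mu$-GDP. The function $f_i$ need not be linear. A linear Gaussian mechanism of rank $r$ takes this form after the standardization of [21]. Candidates of lower dimension are padded with zero queries, whose answers are discarded.

## 3 Problem Definition and Solution Overview

### 3.1 Rules, Margins and the Oracle

**Definition 3.1.** A *decision rule* is any function $\pi:\mathbb N^d\to\{1,\dots,k\}$. Its *margin* and its *oracle* are
$$m(\mathbf x)=\min\{\|\mathbf x-\mathbf x'\|_1:\pi(\mathbf x')\ne\pi(\mathbf x)\},\qquad \mathcal O(\mathbf x)=\big(\pi(\mathbf x),\mathcal M_{\pi(\mathbf x)}(\mathbf x)\big).$$

Our constructions use only three properties of $m$:

- It is at least 1.
- It changes by at most 1 between neighbors.
- It equals 1 at both ends of a neighboring pair with different decisions.

Any function with these properties may replace it. For example, if $\pi$ maximizes scores of sensitivity 1, one can use $\max(1,\mathrm{gap}/2)$, where gap is the difference between the two highest scores.

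### 3.2 The Optimal Margin

**Theorem 3.2.** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Take any $k$ Gaussian candidates with parameters $r$ and $\mu$, any rule $\pi$, any $\beta\in(0,1/2]$, and any $(1-\eta)\mu$-GDP fallback mechanism $\mathcal F$. There is a $\mu$-GDP mechanism $\mathcal M$ such that:*

1. *$\mathrm{TV}(\mathcal M(\mathbf x),\mathcal O(\mathbf x))\le\beta$ whenever*
$$m(\mathbf x)\ge1+C_\eta\,\frac{(r\ell)^{1/4}+\ell^{1/2}}{\mu}.$$
2. *On every dataset, $\mathcal M$ returns either a marked output of $\mathcal F(\mathbf x)$ or a pair $(i,\mathbf y)$. It returns a pair with $i\ne\pi(\mathbf x)$ with probability at most $\beta$.*
3. *Given that a pair with label $i$ is returned, $\mathbf y$ has mean $f_i(\mathbf x)$, and each coordinate has variance at most $1+C_\eta/\sqrt{r+\ell}$.*

The case $\eta=1$ covers a fallback that abstains. With $\eta=0.01$, the fallback can be a conventional workflow running at about 98% of $\rho$.

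For the lower bound, let records be pairs $(\sigma,i)\in\{\pm1\}^r\times\{1,\dots,k\}$, consisting of $r$ binary attributes and a group. In the **largest-group problem**, $\pi$ picks the largest group, with ties going to the smallest index. The candidates answer the signed one-way marginals
$$f_i(\mathbf x)=\frac\mu{\sqrt r}\sum_\sigma\mathbf x[\sigma,i]\,\sigma .$$

**Theorem 3.3.** *Let $\beta\le10^{-3}$ and let $m$ be a positive integer. Suppose a $\mu^2/2$-zCDP mechanism is within total variation distance $\beta$ of the largest-group oracle on every dataset with margin at least $m$. Then*
$$m\ge\frac{(r\ell)^{1/4}+\ell^{1/2}}{40\,\mu}.$$

Apart from integer rounding, the optimal margin is therefore given by $\rho m^2=\Theta(\sqrt{r\ell}+\ell)$.

**Example 3.4.** Suppose we publish an $r$-cell histogram if the population exceeds a large threshold, and only the total otherwise. Consider two datasets at distance $2m$ on opposite sides of the threshold, and let $\beta$ be small. By Lemma 2.3 as $\alpha\to1$, a $\rho'$-zCDP selector that errs with probability at most $\beta$ on both needs $\rho'm^2=\Omega(\ell)$.

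The maximal common mechanism of the two candidates is the total with variance $r/\mu^2$, so it has $\rho'=\rho/r$.

A fixed split $\rho'=\lambda\rho$ changes the histogram's noise by $\Theta(\min(1,\lambda\sqrt r))$ in total variation. To match the oracle it therefore needs $\lambda=O(\beta/\sqrt r)$.

| Method | $\rho m^2$ needed to match the oracle within $\beta$ |
|---|---|
| Fixed budget split | $\Omega(\sqrt r\,\ell/\beta)$ |
| Common mechanism [21] | $\Omega(r\ell)$ |
| Theorem 3.2, ignoring rounding | $O(\sqrt{r\ell}+\ell)$ |

### 3.3 How the Choice Is Paid For

This subsection is informal. Falling back with probability $q$ leaves part of the budget unused, in proportion to $q$. That part can pay for changing $q$ by a fixed factor from one dataset to the next. Thus $q$ can decay exponentially with the margin.

The saving is less effective against tests that look far into the tail. A test $c$ standard deviations out tolerates a relative change in $q$ of only about $\mu/c$ per record. However, a deviation of size $c$ becomes visible in the norm of the noise once $c^4\gg r$. We protect these tails by mixing in a small amount of noise whose norm fluctuates more, which we call the *envelope*. These two ideas lead to a margin of order $r^{1/4}\ell/\mu$.

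Reducing $\ell$ to $\ell^{1/4}$ needs a third idea. Write $s$ for the margin in units of $1/\mu$, and displace the noise quantile at $z$ by $D(z,s)$. To first order, privacy requires $|\partial_sD|\le\partial_zD$. A displacement proportional to $\sinh(\Lambda z)$ can therefore fade at rate $\Lambda$. We realize this displacement in all directions at once with a signed radial *correction* to the density.

## 4 Related Work

The closest work is the common mechanism of Xiao et al. [21]. It builds on noise reduction, in which one answer is refined without paying for its earlier versions [14]. Later versions of noise reduction appear in [1, 20]. The method of [21] never abstains, preserves personalized budgets, and lets the analyst decide interactively. Ours needs the rule in advance and preserves the worst-case budget. In return, it needs neither linearity nor overlap between the candidates.

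Private selection is usually performed with the exponential mechanism [16]. Leeman and Manurangsi [15] nearly match it using Gaussian noise on low-sensitivity queries. Asi et al. [2] show that Gaussian noise on linear queries cannot do so. These works concern the cost of selection itself. Free-gap mechanisms [9] extract extra information from budget already spent on selection. Privacy filters [17, 18] let a sequential test pass its unspent budget to a later measurement, but still charge for what the test used.

Using the distance to a different decision comes from propose-test-release [11] and stability-based release [19]. Defining release probabilities by a recurrence, as we do in Theorem 6.1, follows private partition selection [8]. Our recurrence also accounts for a subsequent release at full budget. The general extension theorem of Borgs et al. [5] can join pure-DP mechanisms defined on a subset of datasets, at the price of doubling $\epsilon$.

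Several of our tools are classical. Differentiating $\Phi^{-1}$ of a probability is standard in Gaussian isoperimetry [3]. Unbiased polynomial estimators with large cancellations are used in functional estimation [7]. Our lower bound uses the second-moment method for Gaussian signal detection, where the scale $(r\ell)^{1/4}$ also arises [4, 13].

## 5 Algorithms

### 5.1 A Local Test for Gaussian Differential Privacy

**Lemma 5.1.** *Let $p_t$, $0\le t\le\mu$, be positive probability densities that are continuous and piecewise continuously differentiable in $t$. Suppose that, outside finitely many breakpoints,*
$$\int(\pm\dot p_t-c\,p_t)_+\le J(c)\qquad\text{for both signs and all }c\ge0.\tag{1}$$
*Then the distributions with densities $p_0$ and $p_\mu$ satisfy the $\mu$-GDP inequality in both directions.*

We call the left side of (1) the **load**. It is additive over disjoint parts of the output space.

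For $\mathbf g\sim N(\mathbf 0,\mathbf I_r)$, put $v=\|\mathbf g\|^2-(r-1)$. Then $v=Z^2+Q$, where $Z$ is the component of $\mathbf g$ in any fixed unit direction and $Q\sim\chi^2_{r-1}-(r-1)$ is independent of $Z$.

A **profile** is a positive function $a(v)$. It describes noise with density $a(v)\phi_r(\mathbf g)$ and total mass $\mathbb Ea$. Suppose the center of the noise moves at unit speed while the profile changes at rate $b(v)$. Differentiating the density shows that the load is
$$\mathcal L_c[a,b]=\mathbb E\big((Z-c)\,a(v)-2Z\,a'(v)+b(v)\big)_+ .$$
This expression is sublinear in $(a,b)$ and nondecreasing in $b$. By convexity and the symmetry of $Z$, the quantity $\max_\pm\mathcal L_c[a,\pm b]$ covers both signs in (1). It also covers slower motion of the center or of the profile.

By Lemma 2.2, the fallback can be represented by $N((1-\eta)t,1)$. If it has weight $q$, its load is at most
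$$\mathbb E\big(q((1-\eta)Z-c)+|\dot q|\big)_+\le F_c(q,\dot q):=(1-\eta)\,qJ(c)+(|\dot q|-\eta cq)_+ .\tag{2}$$

### 5.2 The Envelope

Define
$$\Omega(v)=10^{-3}\big(\sqrt{r^2+v^2}-r\big),\qquad H(v)=e^{\Omega(v)}\ge1.$$

**Lemma 5.2.** *There is an absolute constant $C_0$ such that $\mathbb EH^2\le C_0$ and, for all $c\ge0$ and $0\le\lambda\le\sqrt r$,*
$$\mathcal L_c[H,\lambda H]\le C_0\exp\!\big(C_0(\lambda^4r)^{1/3}\big)\,J(c).$$

Set $K=18000$. Fix an absolute constant $\alpha_0>0$ with $C_0\alpha_0^{4/3}\le1/2$ and $\alpha_0^2\le1/(40000K)$. For a **level** $\tau$, put
$$\Lambda=\Lambda(\tau)=\alpha_0\,\tau^{3/4}r^{-1/4}.$$
From here on, $\tau_0\le\tau\le r/256$, where $\tau_0$ is a sufficiently large constant depending only on $\eta$. Then $\Lambda^2\le\tau$, and Lemma 5.2 gives
$$\mathcal L_c[e^{-3\tau}H,\ \Lambda e^{-3\tau}H]\le e^{-2\tau}J(c).\tag{3}$$

### 5.3 The Correction

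Define polynomials $A_j$ and a function $U$ by
$$\sum_{j\ge0}A_j(v)\frac{w^j}{j!}=\frac{e^{wv}}{\mathbb Ee^{wQ}},\qquad U(\Lambda,v)=\sum_{j\ge0}\frac{\Lambda^{2j}}{(2j)!}A_j(v).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. With $V=5K\sqrt{r\tau}$, put
$$\tilde h_\tau=e^{-\tau}\big(\Lambda\,\partial_\Lambda U-\Lambda^2U-1\big),\qquad h_\tau(v)=\tilde h_\tau(v)\,\chi(v/V).$$

**Lemma 5.3.** *Let $a=1+h_\tau+e^{-3\tau}H$ and $q=1-\mathbb Ea$. Then*
$$|h_\tau|\le e^{-3\tau/4},\qquad|q-e^{-\tau}|\le e^{-2\tau},\qquad|\partial_\tau q|\le2e^{-\tau}.$$
*Moreover, for every number $\dot\tau$ with $|\dot\tau|\le\eta\Lambda/40$ and every $c\ge0$,*
$$\mathcal L_c\big[a,\ \dot\tau\,\partial_\tau h_\tau+\Lambda e^{-3\tau}H\big]\le J(c)-\Big(1-\frac\eta4\Big)e^{-\tau}J(c)-\frac{e^{-\tau}\Lambda^2}{10}\mathbf 1\{c\le\Lambda\}.$$

### 5.4 Assembling the Mechanism

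Fix an integer $L$ with $\tau_0\le L\le r/256$. We define a continuous path of profiles $a_s$, $0\le s\le S$, in three phases. Dots denote derivatives in $s$.

1. Take $a=e^{-3\tau}H$, with $\tau$ falling from $L$ to $\tau_0$ at speed $\eta\Lambda(\tau)/40$.
2. Take $a=p\,(1+h_{\tau_0})+e^{-3\tau_0}H$, with $p$ rising from 0 to 1 at speed $e^{-3\tau_0}\Lambda(\tau_0)/2$.
3. Take $a=1+h_\tau+e^{-3\tau}H$, with $\tau$ rising from $\tau_0$ to $L$ at speed $\eta\Lambda(\tau)/40$.

**Theorem 5.4.** *The path has length $S=O_\eta((rL)^{1/4})$. It starts at $a_0=e^{-3L}H$ and ends with $\mathbb E|a_S-1|\le e^{-L/2}$. The remaining mass $q_s=1-\mathbb Ea_s$ is positive. Within each phase, for all $c\ge0$,*
$$\max_\pm\mathcal L_c[a_s,\pm\dot a_s]+F_c(q_s,\dot q_s)\le J(c).\tag{4}$$

**Algorithm 1: Choose($\mathbf x$)**

1. Set $s\gets\min\{S,\ \mu(m(\mathbf x)-1)\}$.
2. Set $a^{(i)}\gets a_s$ for $i=\pi(\mathbf x)$, and $a^{(i)}\gets a_0$ for every other $i$.
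3. Select label $i$ with probability $(1-\beta/2)\,\mathbb Ea^{(i)}$. With the remaining probability, return $(\text{fallback},\mathcal F(\mathbf x))$.
4. Draw $\mathbf g$ with density proportional to $a^{(i)}(v)\phi_r(\mathbf g)$, and return $(i,f_i(\mathbf x)+\mathbf g)$.

## 6 Making the Choice under Other Privacy Definitions

### 6.1 One Point of the Privacy Curve

The dependence on $r$ in Theorem 3.3 disappears when only one $(\epsilon,\delta)$ pair must be preserved.

**Theorem 6.1.** *Let each $\mathcal M_i$ be an arbitrary mechanism satisfying the $\mu$-GDP inequality for neighbors that both have decision $i$. Fix $\epsilon>0$ and put*
$$\delta=\delta_\mu(\epsilon),\qquad\nu=\min\Big\{\frac{\mu}{\epsilon/\mu+\mu/2+2},\ e^\epsilon-1\Big\}.$$
*Return $\mathcal O(\mathbf x)$ with probability $\delta^{(1+\nu)^{1-m(\mathbf x)}}$, and abstain otherwise. This mechanism is $(\epsilon,\delta)$-DP. It abstains with probability at most $\ln(1/\delta)\,(1+\nu)^{1-m(\mathbf x)}$.*

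Each candidate needs to be private only on its own region. The theorem therefore gives a form of propose-test-release for GDP mechanisms in which the test adds nothing to either $\epsilon$ or $\delta$.

### 6.2 Pure Differential Privacy

A **$K$-norm candidate** [12] adds noise with density proportional to $e^{-\|\mathbf g\|_{(i)}}$ to $f_i(\mathbf x)\in\mathbb R^r$. Here $\|\cdot\|_{(i)}$ is a norm in which $f_i$ has sensitivity at most $\epsilon$. The $\ell_1$ norm gives the Laplace mechanism.

**Theorem 6.2.** *For any $k$ such candidates, any rule and any $\beta\in(0,1/2]$, there is an $(\epsilon,0)$-DP mechanism, which may abstain, that is within total variation distance $\beta$ of the oracle whenever*
$$m(\mathbf x)\ge1+C(\sqrt{r\ell}+\ell)/\epsilon.$$
*Here $C$ is an absolute constant.*

## 7 Conclusions

Any rule can choose among any Gaussian candidates at no additional privacy cost, up to error $\beta$, once the margin satisfies $\rho (m-1)^2\ge C(\sqrt{r\ell}+\ell)$. For small $\beta$, no smaller order of margin works in general.

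The result has limits. The constants in Theorem 3.2 are large, and we have not evaluated the construction in practice. For two candidates, a split tuned only to get the label right at our margin loses a fraction of order $\min(1,\sqrt{\ell/r})$ of the budget, so the saving in variance is greatest in low dimension. The lower bound uses datasets that are exponentially large in $r$. We leave open the optimal margin for small datasets and for personalized budgets.

## Appendix A: Proofs from Section 3

### Proof of Theorem 3.2

This proof uses the results of Section 5, which are proved in Appendix B.

Choose an integer $L=O_\eta(\ell)$ with
$$L\ge\max(\tau_0,\ell),\qquad e^{-L/2}\le\beta/2,\qquad kC_0e^{-3L}\le\eta\beta/2.$$
Pad the candidates to dimension $r'=\max(r,256L)$, run Algorithm 1 in that dimension, and discard the added coordinates. Then $S=O_\eta((r\ell)^{1/4}+\ell^{1/2})$.

Write $w=1-\beta/2$. The fallback probability is $wq_s+q_*$, where
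$$q_*=\beta/2-w(k-1)\,\mathbb Ea_0\in[0,\beta/2].$$
The algorithm is therefore well defined.

*Privacy.* Fix two neighbors. Over $t\in[0,\mu]$, interpolate each center $f_i$ and the parameter $s$ linearly between their values on the two datasets. Each moves at speed at most 1. If the decisions differ, then $s=0$ at both ends and every label has profile $a_0$, so it does not matter which label is treated as chosen.

Replace the fallback by $N((1-\eta)t,1)$. By Lemma 2.2, the actual pair of outputs is a postprocessing of the two endpoints of this path.

By Lemma 5.2, each unchosen label has load at most $C_0e^{-3L}J(c)$. By (2), (4) and the sublinearity of $F_c$, the total load is at most
$$\big(w+kC_0e^{-3L}+(1-\eta)q_*\big)J(c)\le J(c).$$
Lemma 5.1 now gives $\mu$-GDP.

*Accuracy.* At the stated margin we have $s=S$. The distance to the oracle is then at most
$$\mathbb E(1-wa_S)_+\le\beta/2+\mathbb E|a_S-1|\le\beta.$$
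On every dataset, the unchosen labels have total probability at most $kC_0e^{-3L}\le\beta$.

Given the label, the noise is spherically symmetric and so has mean zero. Every profile on the path has the form $p(1+h)+p'H$ with $p,p'\ge0$ and $|h|\le1/2$. Hence $a/\mathbb Ea\le4H$. The mean squared norm of the noise is thus at most $r'+4\,\mathbb E[H|v|]$, which is $r'+O(\sqrt{r'})$ by Cauchy–Schwarz. Dividing by $r'$ gives the variance bound. ∎

### Proof of Theorem 3.3

Put $R=2m\mu$. It suffices to derive a contradiction from
$$R\le\tfrac1{10}\max\{(r\ell)^{1/4},\ell^{1/2}\}.$$
Note that $\ell\ge\ln2000>7.6$.

*Two random datasets.* Let $\mathbf x$ have $n+m$ records in group 1 and $n$ records in every other group, with independent uniform attributes. Its margin is at least $m$. Some label $i\ne1$ is therefore output with probability at most $\beta/(k-1)\le2e^{-\ell}$, on average over $\mathbf x$.

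Draw $\sigma$ uniformly and independently, and put $\mathbf u=\sigma/\sqrt r$. Form $\mathbf x'$ by adding $2m$ copies of $(\sigma,i)$ to $\mathbf x$. Then
$$\pi(\mathbf x')=i,\qquad m(\mathbf x')\ge m,\qquad f_i(\mathbf x')=f_i(\mathbf x)+R\mathbf u.$$

Compare the law of $(\mathbf x',\sigma)$ with the law under which $\sigma$ and all attributes of $\mathbf x'$ are independent and uniform. The likelihood ratio is
$$\prod_{j=0}^{2m-1}\frac{2^r\,(\mathbf x'[\sigma,i]-j)}{n+2m-j}.$$
Under the second law, it tends to 1 in probability as $n\to\infty$. The two laws are thus within $o(1)$ in total variation.

*The privacy constraint.* For each dataset $\mathbf z$, consider the part of its output distribution that has label $i$. Write the density of its absolutely continuous component as $a_{\mathbf z}(\mathbf y)\,\phi_r(\mathbf y-f_i(\mathbf z))$.

Let $\alpha=1+6/\ell\le2$. By Lemma 2.3, the Rényi integral of order $\alpha$ for $(\mathbf x',\mathbf x)$ is at most $e^{\alpha(\alpha-1)R^2/2}$. Restricting the integral to these components and completing the square gives
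$$\mathbb E\big[a_{\mathbf x'}(Y)^\alpha\,a_{\mathbf x}(Y)^{1-\alpha}\big]\le1,\qquad Y\sim N\big(f_i(\mathbf x)+\alpha R\mathbf u,\ \mathbf I_r\big).$$
If $a_{\mathbf x'}(Y)\ge1/2$ and $a_{\mathbf x}(Y)\le e^{-\ell/2}$, the integrand is at least $e^3/4>5$. So these two conditions hold together with probability at most $1/5$.

*Both conditions are likely.* For a set $A$ that does not depend on $\mathbf u$, Cauchy–Schwarz gives
$$\mathbb E_{\mathbf u}\,N(t\mathbf u,\mathbf I)(A)\le\sqrt{\Xi(t)\,N(\mathbf 0,\mathbf I)(A)}.$$
Here, with $\mathbf u'$ an independent copy of $\mathbf u$,
$$\Xi(t)=\mathbb Ee^{t^2\langle\mathbf u,\mathbf u'\rangle}=\cosh(t^2/r)^r\le\exp\min\{t^4/(2r),\,t^2\}.$$
The assumption on $R$ gives $\Xi(\alpha R)\le e^{\ell/25}$ and $\Xi((\alpha-1)R)\le e^{0.36/\ell}$.

By Markov's inequality, the set $\{a_{\mathbf x}>e^{-\ell/2}\}$ has average measure at most $2e^{-\ell/2}$ under $N(f_i(\mathbf x),\mathbf I)$. Since $\mathbf u$ is independent of $\mathbf x$,
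$$\Pr[a_{\mathbf x}(Y)>e^{-\ell/2}]\le\sqrt{2e^{-\ell/2+\ell/25}}<0.25.$$

Closeness to the oracle implies that $\{a_{\mathbf x'}<1/2\}$ has measure at most $2\beta$ under $N(f_i(\mathbf x'),\mathbf I)$. The mean of $Y$ is $f_i(\mathbf x')+(\alpha-1)R\mathbf u$, and $\mathbf u$ is asymptotically independent of $\mathbf x'$. Hence
$$\Pr[a_{\mathbf x'}(Y)<1/2]\le\sqrt{2\beta e^{0.36/\ell}}+o(1)<0.05+o(1).$$

For large $n$ both conditions hold with probability above $1/2$, which is a contradiction. ∎

## Appendix B: Proofs from Section 5

Below, $C$ denotes an absolute constant that may change from line to line. We use the following standard Gaussian tail bounds for $c\ge0$:
$$\phi(c)\le(c+2)\bar\Phi(c)\le(c+2)^2J(c),\qquad c^2J(c)\le\phi(c),\qquad\bar\Phi(c)^2\le2\phi(c)J(c).\tag{5}$$
The last follows from $\bar\Phi(c)^2=2\int_c^\infty\phi\bar\Phi$ and $J(c)=\int_c^\infty\bar\Phi$.

Expanding $\ln\mathbb Ee^{wQ}=-(r-1)\big(w+\frac12\ln(1-2w)\big)$ as a power series gives
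$$|\ln\mathbb Ee^{wQ}|\le2r|w|^2\qquad\text{for complex }|w|\le1/4.\tag{6}$$

### Proof of Lemma 5.1

Taking $c=0$ in (1) bounds $\int|\dot p_t|$. By Fubini's theorem, $P_t(A)=\int_Ap_t$ is then absolutely continuous in $t$, with derivative $\int_A\dot p_t$. The densities are positive, so we may assume $0<P_t(A)<1$ for all $t$.

If $P_t(A)=\bar\Phi(c)$ with $c\ge0$, then
$$\Big|\int_A\dot p_t\Big|\le J(c)+c\bar\Phi(c)=\phi(c).$$
If $P_t(A)>1/2$, apply this bound to the complement of $A$. In both cases $|\frac d{dt}\Phi^{-1}(P_t(A))|\le1$. Integrating over $[0,\mu]$ proves the lemma. ∎

### Proof of Lemma 5.2

Put $\psi(v)=\min(v^2/r,|v|)$. The function $\Omega$ is even and convex, and direct calculation gives
$$|\Omega'|\le10^{-3},\qquad\Omega(v)\le v\Omega'(v)\le2\Omega(v),\qquad\frac{\psi(v)}{3000}\le\Omega(v)\le\frac{\psi(v)}{1000}.\tag{7}$$

By (6) and a Chernoff bound, $\Pr[\psi(Q)>t]\le2e^{-t/8}$. Since $5\Omega(3Q)\le0.045\,\psi(Q)$, we get $\mathbb Ee^{5\Omega(3Q)}\le C$. Since $\Omega(v)\le\Omega(Q)+10^{-3}Z^2$, we also get $\mathbb EH^2\le C$.

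Write $\omega=\Omega'(v)$ and $W=Z(1-2\omega)+\lambda$, so that
$$\mathcal L_c[H,\lambda H]=\mathbb E\big[e^{\Omega(v)}(W-c)_+\big].$$
Fix $Q$. We have $Z^2\le|v|+r$ and $\Omega''(v)\le10^{-3}/\sqrt{r^2+v^2}$. Hence
$$dW/dZ=1-2\omega-4Z^2\Omega''(v)\ge1/2.$$
Changing variables from $Z$ to $W$ yields
$$\mathcal L_c[H,\lambda H]\le2J(c)\;\mathbb E_Q\exp\sup_Z\Big[\Omega(v)+\frac{W^2-Z^2}2\Big].$$

Put $y=Z^2$. The bracket is at most $G+2\lambda|Z|+\lambda^2/2$, where $G=\Omega(v)-2y\omega(1-\omega)$. There are two cases.

- If $y\ge2|Q|$, then $y/2\le v\le3y/2$. By (7), $2y\omega(1-\omega)\ge\frac54v\omega\ge\frac54\Omega(v)$. So $G\le-\frac14\Omega(y/2)$.
- If $y<2|Q|$, then $|v|\le3|Q|$. By (7), $2y|\omega|(1+|\omega|)\le3\Omega(3Q)$. So $G\le4\Omega(3Q)$, and also $\Omega(y/2)\le\Omega(3Q)$.

In both cases $G\le5\Omega(3Q)-\frac14\Omega(Z^2/2)$. By (7),
$$\sup_Z\Big[2\lambda|Z|-\tfrac14\Omega(Z^2/2)\Big]\le C\big((\lambda^4r)^{1/3}+\lambda^2\big).$$
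Finally, $\lambda^2\le(\lambda^4r)^{1/3}$ because $\lambda^2\le r$. ∎

### Proof of Lemma 5.3

We drop the subscript $\tau$ and put
$$\kappa=\sqrt{\tau/r}\le\tfrac1{16},\qquad\kappa_0=\frac\kappa{500K},\qquad T=\sqrt K\,(r\tau)^{1/4},\qquad\xi=e^{-3\tau/4}.$$
Then $\kappa V=5K\tau$, $\kappa_0V=\tau/100$ and $\kappa T^2=K\tau$. Also $\Lambda T\le\tau$ and $T\ge\max(1,\Lambda)$. We absorb polynomials in $\tau$ into exponentials by taking $\tau_0$ large. None of these polynomials depends on $r$.

**Step 1: size of the correction.** Cauchy's estimate on the circle $|w|=\kappa_0$, together with (6), gives
$$|A_j(v)|\le j!\,\kappa_0^{-j}e^{\kappa_0|v|+2r\kappa_0^2}$$
for all complex $v$. Since $j!/(2j)!\le1/j!$, the function $U$ is entire, with
$$|U(\Lambda,v)|\le\exp\big(|\Lambda|^2/\kappa_0+\kappa_0|v|+2r\kappa_0^2\big).$$

Our constants ensure $4\Lambda^2/\kappa_0+2r\kappa_0^2\le\tau/10$. Apply Cauchy's estimate with radius $\Lambda$ in the first variable and $1/\kappa_0$ in the second. For $i\le2$ and $j\le1$ this gives
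$$\Lambda^i\kappa_0^{-j}\,|\partial_\Lambda^i\partial_v^jU|\le Ce^{\tau/10+\kappa_0|v|}.$$

The quantities $\Lambda^2$, $\sqrt r\kappa_0$, $\sqrt r/V$ and $r^{1/4}|\dot\tau|$ are all at most $\tau$. Also $\partial_\tau\Lambda=3\Lambda/(4\tau)$, and $\partial_\tau[\chi(v/V)]$ is bounded. Hence both $G=\tilde h$ and $G=h$ satisfy
$$|G|+\sqrt r\,|G'|+(1+r^{1/4}|\dot\tau|)\,|\partial_\tau G|\le e^{-4\tau/5+\kappa_0|v|}.\tag{8}$$
On the support of $h$ we have $|v|\le2V$, so the right side is at most $\xi$.

**Step 2: marginals and mass.** The bounds of Step 1 justify exchanging sums, derivatives and expectations below.

The generating function gives $\mathbb E_QA_j(y+Q)=y^j$, and so $\mathbb E_QU(\Lambda,z^2+Q)=\cosh\Lambda z$. With $D(z)=e^{-\tau}\Lambda\sinh\Lambda z$, it follows that
$$\mathbb E_Q\,\tilde h(z^2+Q)=zD(z)-D'(z)-e^{-\tau}.\tag{9}$$
Since $\phi\cdot(zD-D')=-(\phi D)'$, we get $\mathbb E\tilde h=-e^{-\tau}$ and $\mathbb E\,\partial_\tau\tilde h=e^{-\tau}$.

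The functions $h$ and $\tilde h$ agree for $|v|\le V$. For the remaining values of $v$ we use
$$e^{\kappa_0|v|}\mathbf 1\{|v|\ge V\}\le e^{2\kappa|Q|+2\kappa Z^2-5K\tau},\qquad\mathbb Ee^{2\kappa|Q|}\le2e^{8\tau}.\tag{10}$$
By (8) and (10), replacing $\tilde h$ with $h$ changes each of the two means by at most $e^{-3\tau}$. Together with $\mathbb EH\le C_0$, this proves the claims about $q$.

**Step 3: linearizing the load.** Define
$$X=(Z-c)h-2Zh'+\dot\tau\,\partial_\tau h,\qquad B=e^{-3\tau}H\cdot\big(Z-c-2Z\Omega'(v)+\Lambda\big).$$
The load to be bounded is $\mathbb E(Z-c+X+B)_+$. By (3), $\mathbb EB_+\le e^{-2\tau}J(c)$.

Put $N=(2V+|Q|)/\sqrt r\ge1$ and $\Delta=3\sqrt N\,r^{-1/4}$. If $X\ne0$, then $|v|\le2V$, so $|Z|\le r^{1/4}\sqrt N$. By (8),
$$|X|\le\xi\,(|Z-c|+\Delta)\,\mathbf 1\{|Z|\le r^{1/4}\sqrt N\}.$$
By (6), $\mathbb Ee^{|Q|/(4\sqrt r)}\le C$. Hence $\mathbb E[N^2e^{24\xi N}]\le C\tau$.

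Given $Q$, the variable $X\mathbf 1\{Z>c\}$ vanishes unless $c\le r^{1/4}\sqrt N$. In that case $(c+2)\Delta\le9N$. By (5),
$$\mathbb E\big[|X|\mathbf 1\{Z>c\}\big]\le10\,\xi\,\mathbb E[N]\,J(c)\le e^{-\tau/2}J(c).\tag{11}$$

Next we use the pointwise inequality
$$(Z-c+X)_+\le(Z-c+X)\mathbf 1\{Z>c\}+|X|\,\mathbf 1\{|Z-c|\le|X|\}.$$
Where the last term is nonzero, we have $|Z-c|\le|X|\le2\xi\Delta$ and $c\le4r^{1/4}\sqrt N$. On that interval the density of $Z$ is at most $\phi(c)e^{2\xi\Delta c}\le\phi(c)e^{24\xi N}$.

Given $Q$, the last term therefore has mean at most $8\xi^2\Delta^2\phi(c)e^{24\xi N}$. By (5) and $(c+2)\Delta\le18N$, this is at most $C\xi^2N^2e^{24\xi N}J(c)$. Averaging over $Q$ gives
$$\mathbb E(Z-c+X)_+\le J(c)+\mathbb E\big[X\mathbf 1\{Z>c\}\big]+e^{-5\tau/4}J(c).\tag{12}$$

**Step 4: thresholds $c\le T$.** Define $\tilde X$ as $X$ with $\tilde h$ in place of $h$. For $Z=c+t$ with $t>0$, we have $2\kappa Z^2\le4K\tau+t^2/4$. By (8) and (10),
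$$\mathbb E\big[|X-\tilde X|\mathbf 1\{Z>c\}\big]\le Ce^{(8-K)\tau}\phi(c)\int_0^\infty\Big(3t+\frac{2c}{\sqrt r}+r^{-1/4}\Big)e^{-ct-t^2/4}\,dt.$$
Since $c\le T$, the integral is at most $C\sqrt\tau/(c+2)^2$. By (5), the whole expression is at most $e^{-2\tau}J(c)$.

Condition on $Z$, apply (9), and integrate by parts. This gives the exact identity
$$\mathbb E\big[\tilde X\mathbf 1\{Z>c\}\big]=\phi(c)\big(\dot\tau\,\partial_\tau D(c)-D'(c)\big)-e^{-\tau}J(c)+\dot\tau e^{-\tau}\bar\Phi(c).$$

Here $D'(c)=e^{-\tau}\Lambda^2\cosh\Lambda c$. Because $\Lambda c\le\tau$, we have $|\partial_\tau D(c)|\le2e^{-\tau}\Lambda\cosh\Lambda c$. By (5), $\Lambda\bar\Phi(c)\le\Lambda^2\phi(c)+J(c)$. Using $|\dot\tau|\le\eta\Lambda/40$, we obtain
$$\mathbb E\big[\tilde X\mathbf 1\{Z>c\}\big]\le-\Big(1-\frac\eta{40}\Big)e^{-\tau}J(c)-\frac{37}{40}\,e^{-\tau}\Lambda^2\cosh(\Lambda c)\,\phi(c).$$
For $c\le\Lambda$ we have $\cosh(\Lambda c)\phi(c)\ge1/(2\sqrt{2\pi})>0.19$.

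The three error terms come from $B$, from (12) and from $X-\tilde X$. Their sum is at most $\frac\eta8e^{-\tau}J(c)$. This proves the bound for $c\le T$.

**Step 5: thresholds $c>T$.** Consider the event
$$\mathcal G=\{c<Z\le c+1/c,\ \ |Q|\le2\sqrt r\}.$$
On $\mathcal G$ we have $v\ge T^2/2$. By (7), $\Omega(T^2/2)\ge K\tau/6000=3\tau$. It follows that $e^{-3\tau}H\ge1$ and $\Omega'(v)\ge6\tau/T^2$ on $\mathcal G$. There we also have
$$Z-c-2Z\Omega'(v)+\Lambda\le\frac{1-12\tau+\tau}T\le-\frac1c,$$
so $B\le-(Z-c)$ and $(Z-c+X+B)_+\le|X|$.

Consequently, at every point,
$$(Z-c+X+B)_+\le(Z-c+X)_++B_+-\big(Z-c-2|X|\big)\mathbf 1_{\mathcal G}.$$

Chebyshev's inequality gives $\Pr[|Q|\le2\sqrt r]\ge1/2$. With (5), this yields
$$\mathbb E[(Z-c)\mathbf 1_{\mathcal G}]\ge\frac{e^{-3/2}\phi(c)}{4c^2}\ge\frac{J(c)}{20}.$$
By (11) and (12), the load is at most
$$\big(1+3e^{-\tau/2}+e^{-5\tau/4}+e^{-2\tau}-\tfrac1{20}\big)J(c)\le(1-e^{-\tau})J(c).$$
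Since $c>\Lambda$, this proves the bound. ∎

### Proof of Theorem 5.4

Phases 1 and 3 each have length
$$\int_{\tau_0}^L\frac{40\,d\tau}{\eta\Lambda(\tau)}\le\frac{160}{\eta\alpha_0}(rL)^{1/4}.$$
Phase 2 has length $O_\eta(r^{1/4})$. At the end of the path,
$$\mathbb E|a_S-1|\le e^{-3L/4}+C_0e^{-3L}\le e^{-L/2}.$$

Convexity gives $J(c)\ge J(0)-c/2$, and hence $(1/6-c)_+\le J(c)/2$. Therefore
$$|\dot q|\le\eta q/6\quad\Longrightarrow\quad F_c(q,\dot q)\le(1-\eta/2)\,qJ(c).\tag{13}$$

*Phase 1.* Here $1/2\le q\le1$ and $|\dot q|\le C_0\Lambda e^{-3\tau}$, so (13) applies. Also $|\dot a|\le\Lambda e^{-3\tau}H$. By (3), the load of the profile is at most $e^{-2\tau}J(c)\le\frac\eta2J(c)$. This proves (4).

*Phase 2.* Put $b=\Lambda(\tau_0)e^{-3\tau_0}H$. Then $|\dot a|\le2\dot p\le b$. Consider the inequality
$$\mathcal L_c[a,b]\le\big(1-(1-\eta/2)q\big)J(c).$$
It holds at $p=0$ by (3), and at $p=1$ by Lemma 5.3 with $\dot\tau=0$. Its left side is convex in $p$ and its right side is affine, so it holds throughout the phase.

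Moreover, $q\ge e^{-\tau_0}/2$ and $|\dot q|\le2\dot p\le e^{-2\tau_0}$. Thus (13) applies, and (4) follows.

*Phase 3.* We have $\pm\dot a\le\pm\dot\tau\,\partial_\tau h_\tau+\Lambda e^{-3\tau}H$, so Lemma 5.3 bounds the load of the profile. That lemma also gives $q\ge e^{-\tau}/2$ and $|\dot q|\le\eta\Lambda e^{-\tau}/20$.

If $\Lambda\le1$, then (13) gives $F_c(q,\dot q)\le(1-\eta/4)e^{-\tau}J(c)$.

If $\Lambda>1$, then $(|\dot q|-\eta cq)_+$ vanishes for $c>\Lambda$ and is at most $e^{-\tau}\Lambda^2/10$ otherwise. The remaining part of $F_c$ is $(1-\eta)qJ(c)\le(1-\eta/4)e^{-\tau}J(c)$.

In both cases $F_c$ is covered by the negative terms in Lemma 5.3. ∎

## Appendix C: Proofs from Section 6

### Proof of Theorem 6.1

The function $\delta_\mu$ is a convolution of log-concave functions, so it is log-concave. Put $c=\epsilon/\mu+\mu/2$. A change of measure gives
$$\delta=e^\epsilon\,\mathbb E\big(e^{\mu(Z-c)}-1\big)_+\ge e^\epsilon\mu J(c),\qquad|\delta_\mu'(\epsilon)|=e^\epsilon\bar\Phi(c).$$
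By (5), $\delta/|\delta_\mu'(\epsilon)|\ge\nu$. Log-concavity then gives $\delta_\mu(\epsilon-t)\le\delta e^{t/\nu}$ for all $t\ge0$.

Neighbors with different decisions both release with probability $\delta$. Their outputs are therefore within total variation distance $\delta$.

For neighbors with the same decision, let $p$ and $p'$ be the release probabilities. They satisfy $p'\ge p^{1+\nu}$ and $p\ge(p')^{1+\nu}$. By Bernoulli's inequality,
$$1-p\le(1+\nu)(1-p')\le e^\epsilon(1-p').$$
So abstention adds nothing to $P(A)-e^\epsilon P'(A)$.

By Lemma 2.2, the released part adds at most $p\,\delta_\mu(\epsilon-\ln(p/p'))$. If $p\le p'$, this is at most $\delta$. If $p>p'$, it is at most $\delta\,p\,(p/p')^{1/\nu}\le\delta$.

The bound on the abstention probability follows from $1-e^{-t}\le t$. ∎

### Proof of Theorem 6.2

Let $\Gamma$ have the Gamma distribution with shape $r+1$ and scale 1, and let $G$ be its distribution function. In the noise density of candidate $i$, replace $\|\mathbf g\|_{(i)}$ by $\max(\|\mathbf g\|_{(i)},b)$, keeping the normalizing constant. Since
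$$e^{-\max(\|\mathbf g\|_{(i)},b)}=\int_b^\infty e^{-t}\,\mathbf 1\{\|\mathbf g\|_{(i)}\le t\}\,dt,$$
this flattened density has mass $1-G(b)$.

Define $b_0>b_1$ by $1-G(b_0)=\beta/(2k)$ and $G(b_1)=\beta/2$. Gamma concentration gives $b_0-b_1=O(\sqrt{r\ell}+\ell)$.

The function $\Psi(b)=b+\ln G(b)$ is increasing. Define $b(\mathbf x)\in[b_1,b_0]$ by
$$\Psi(b(\mathbf x))=\max\big\{\Psi(b_1),\ \Psi(b_0)-\epsilon\,(m(\mathbf x)-1)\big\}.$$
Give label $\pi(\mathbf x)$ the flattened density with parameter $b(\mathbf x)$, and every other label the one with parameter $b_0$. Center each at $f_i(\mathbf x)$ and multiply each by $1-\beta/2$. Abstain with the remaining probability, which equals $(1-\beta/2)\,G(b(\mathbf x))$ plus a nonnegative constant.

Between neighbors, both $b(\mathbf x)$ and $\ln G(b(\mathbf x))$ change by at most $\epsilon$. If the decisions differ, all parameters equal $b_0$. The maximum of two functions of sensitivity $\epsilon$ has sensitivity $\epsilon$. Every output density, and the abstention probability, therefore changes by a factor of at most $e^\epsilon$.

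Finally, $b(\mathbf x)=b_1$ once $\epsilon(m(\mathbf x)-1)\ge b_0-b_1+\ln(2/\beta)$. The density for label $\pi(\mathbf x)$ then lies below the oracle's density and has mass $(1-\beta/2)^2\ge1-\beta$. ∎
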